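# How Much Are k Target Summaries Worth? A Waist Inequality for Regression Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model is often trained on one population and deployed on another, for which a few summaries of the response are known. Hou and Zheng (2026) found that a known target variance removes at most one degree of freedom from the asymptotic error of their estimators, and attributed this to its being a single scalar constraint. We ask whether such counting is valid for arbitrary summaries, arbitrary estimators and finite samples. For Bayes risk it is not: one exceedance probability can remove almost all of the error. For minimax risk it is valid up to a universal constant. Any $k$ continuous summaries save at most the variance of least squares in its $16k$ worst directions. They also leave at least a fixed fraction of the risk left by the best $k$ linear constraints. Both statements hold in every dimension, for every full-rank design and under every covariate shift. When risks are summed over sample sizes, the constant 16 becomes exactly 1 to leading order. The proofs rest on a statistical counterpart of Gromov's waist theorem.

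## 1 Introduction

Labeled data from a deployment population are usually scarce, while aggregate facts about it are easy to obtain. A census reports income deciles, a registry reports the share of patients above a clinical threshold, and a simulator reports a few output moments. If the regression function is stable across populations, each of these numbers is an equation satisfied by the true coefficients.

Hou and Zheng (2026) study two such equations, the mean and variance of a Gaussian target response. They derive the fixed-dimension asymptotic errors of a hybrid, a moment-matching and a two-stage estimator. In the isotropic case the slope error falls by at most one degree of freedom, so the relative gain is $O(1/d)$. Their explanation is a count of constraints.

In this paper we ask whether the count is a law of the estimation problem. *Can $k$ target summaries be worth much more than $k$ degrees of freedom?* Linearization does not settle this. At a given sample size, the set of coefficients compatible with the summaries may bend, branch or break into pieces on the scale of the sampling error. Curvature alone matters: on a sphere of squared radius $d$, observed in unit Gaussian noise, shrinkage saves $d/2$ degrees of freedom. A more elaborate summary might conceivably offer such savings at every one of its values.

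The paper makes four **contributions**.

1. We show that the count fails for Bayes risk, even for one exceedance probability under an isotropic target.
2. We prove that for minimax risk, $k$ continuous summaries are worth at most $16k$ linear ones. For the best $k$ summaries, this and a companion bound determine both the saving and the remaining risk up to universal factors.
3. We prove that on any ball in the target norm, a scalar rescaling of least squares is minimax up to $O(k)$ degrees of freedom. The cumulative risk obeys the exact count.
4. We derive these results from two new waist inequalities, one for mean squared error and one for mutual information. The second is sharp.

## 2 Related Work

**Constrained estimation.** Aitchison and Silvey (1958) treat smooth equality constraints asymptotically, and Gorman and Hero (1990) give a constrained Cramér–Rao bound. Both work with the tangent space of the constraint set. Balabdaoui and Chen (2026) combine matched and unmatched regression samples. Wetterwald, Shayevitz and Wigger (2026) study side information that takes finitely many values. We allow exact real-valued summaries, no differentiability and arbitrary bias.

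**Shrinkage.** Linear shrinkage is asymptotically minimax on high-dimensional balls (Pinsker, 1980), and knowing the norm does not change this to first order (Beran, 1996). Our bound covers every continuous summary, with an additive error that does not grow with the dimension.

**Continuous measurements.** Without noisy data, the Borsuk–Ulam theorem limits recovery from $k$ continuous measurements (DeVore, Howard and Micchelli, 1989). It supplies two indistinguishable points, which account for only $O(1)$ degrees of freedom once noisy data are added. Krieg, Novak and Ullrich (2024) show that adaptive or random continuous measurements are far more powerful than fixed ones.

**Waist inequalities.** The closest earlier result is due to Gromov (2003). Every continuous map $\mathbb R^d\to\mathbb R^k$ has a fiber whose neighborhoods have at least the Gaussian measure of those of a $(d-k)$-dimensional subspace. See Memarian (2011), Klartag (2016), Akopyan and Karasev (2018) and Huo et al. (2026) for proofs and extensions. Our topological lemma adapts Gromov's Borsuk–Ulam argument on binary trees. The martingales it produces are discrete relatives of those used by Soner and Touzi (2003) for mean curvature flow. The new step is to build the fiber at many scales together and to pass a Fisher information bound from each scale to the next.

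## 3 Methods

### 3.1 Setup and notation

An intercept, if present, is one of the $d$ coefficients.

**Assumption 3.1.** The source data are $\mathbf Y=\mathbf X\theta+\boldsymbol\varepsilon$, where $\mathbf X\in\mathbb R^{n\times d}$ is fixed with rank $d$ and $\boldsymbol\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2I_n)$.

**Assumption 3.2.** The statistician also knows $\Phi(\theta)$, where $\Phi:\mathbb R^d\to\mathbb R^k$ is a fixed continuous map and $1\le k<d$.

We treat $\sigma_\varepsilon^2$ as known, which only strengthens the lower bounds.

*Remark 3.1.* Let the target response be $Y=X^\top\theta+\varepsilon$, for any known law of $X$. Its quantiles and interval probabilities are continuous in $\theta$. So are its moments, when those of $X$ are finite. The summaries may also come from several targets. Hou and Zheng's setting is $k=2$ with $\Phi(\theta)=(\mathbb E_\theta Y,\operatorname{Var}_\theta Y)$.

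The loss is $\|\hat\theta-\theta\|_Q^2=(\hat\theta-\theta)^\top Q(\hat\theta-\theta)$, with $Q\succeq0$ and $Q\ne0$. Taking $Q$ to be the target second-moment matrix gives the excess prediction error. Define

$$R(\Phi)=\inf_{\hat\theta}\ \sup_{\theta\in\mathbb R^d}\ \mathbb E_\theta\big\|\hat\theta(\mathbf Y,\Phi(\theta))-\theta\big\|_Q^2 .$$

Let $R_r(\Phi)$ be the same quantity over a ball $\|\theta-\theta_\circ\|_Q\le r$, with arbitrary center $\theta_\circ$ and radius $r>0$.

### 3.2 OLS and linear baselines

Let $V=\sigma_\varepsilon^2(\mathbf X^\top\mathbf X)^{-1}$ be the covariance of ordinary least squares (OLS). Let $v_1\ge\dots\ge v_d$ be the eigenvalues of $A=V^{1/2}QV^{1/2}$, and put

$$S(m)=\sum_{j>m}v_j ,$$

which is zero for $m\ge d$. The shift enters only through these eigenvalues.

OLS has risk $S(0)$. Revealing the coordinates of $V^{-1/2}\theta$ along the top $k$ eigenvectors of $A$ allows risk $S(k)$. On the ball, the rescaled estimator $\theta_\circ+\alpha(\hat\theta^{\rm OLS}-\theta_\circ)$ has risk at most

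$$\alpha^2S(0)+(1-\alpha)^2r^2=\alpha S(0),\qquad\text{where }\ \alpha=\frac{r^2}{r^2+S(0)}. \tag{1}$$

### 3.3 Bayes risk

The Supplement contains the main tools (Section S.1) and all proofs (Section S.2).

**Proposition 3.1.** *Consider the model without intercept. Let $\pi$ be a compactly supported prior with a density, and let $\delta>0$. There is a target covariate law with mean $0$ and covariance $I_d$ such that some function of the single number $\mathbb P_\theta(Y>0)$ has Bayes risk at most $\delta$.*

*Remark 3.2.* The idea of a continuous map that separates most of the space into small cells appears in Alpert and Guth (2014) and in Krieg, Novak and Ullrich (2024, Remark 5). The proposition realizes it with an ordinary target summary, known to high precision. It shows that a lower bound cannot use a smooth prior chosen independently of $\Phi$.

### 3.4 Minimax risk at a fixed sample size

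**Theorem 3.1.** *Under Assumptions 3.1–3.2,*

$$R(\Phi)\ \ge\ \max\Big\{S(16k),\ \tfrac1{128}S(k)\Big\}. \tag{2}$$

*On every ball, with $\alpha$ as in (1),*

$$\alpha\,S(16k+16)\ \le\ R_r(\Phi)\ \le\ \alpha\,S(0). \tag{3}$$

*If $\Phi(\theta)$ determines $\|\theta-\theta_\circ\|_Q$, then $16k+16$ may be replaced by $16k$.*

Since the $v_j$ decrease, (2) and the linear baseline give two-sided bounds.

**Corollary 3.1.** *Let $R_k^\star=\inf_\Phi R(\Phi)$, over continuous maps into $\mathbb R^k$. Then*

$$\sum_{j\le k}v_j\le S(0)-R_k^\star\le16\sum_{j\le k}v_j,\qquad \frac1{128}\sum_{j>k}v_j\le R_k^\star\le\sum_{j>k}v_j .$$

*Remark 3.3.* Under prediction loss, the target mean and variance determine $\|\theta\|_Q$. On a centered ball, every estimator that uses these two summaries therefore has maximal risk at least $\alpha S(32)$. This includes the hybrid estimator with any data-driven weight. The rescaling (1) is within $32\alpha v_1$ of that bound.

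The additive form of the bound persists under random design.

**Corollary 3.2.** *Let $\mathbf X$ be random, independent of the noise, with a law that does not depend on $\theta$. Fix $\bar V\succ0$ and $c\ge1$. Let $\mathcal A$ be the event that $\mathbf X$ has rank $d$ and $\bar V\preceq V\preceq c\bar V$. Then*

$$R(\Phi)\ge\mathbb E\big[\mathbf 1_{\mathcal A}\,S(\lceil16ck\rceil)\big].$$

### 3.5 Cumulative risk

Let $R_r^{(m)}(\Phi)$ be the minimax risk on the ball given $m$ independent replicates of the source experiment. The function $S$ still refers to one replicate.

**Theorem 3.2.** *For every ball, as $N\to\infty$,*

$$\inf_\Phi\ \sum_{m=1}^NR_r^{(m)}(\Phi)=\big(S(k)+o(1)\big)\log N,$$

*where the infimum is over continuous maps into $\mathbb R^k$. Linear summaries attain the right-hand side.*

*Remark 3.4.* The map may be nowhere differentiable and may depend on $N$, so this is not a consequence of local linearization.

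### 3.6 Statistical waist inequalities

The preceding bounds come from priors that live on one fiber. Below, $Z\sim\mathcal N(0,I_d)$ is independent of everything else, and $\mathcal I$ denotes mutual information.

**Theorem 3.3.** *Let $\Psi:\mathbb R^d\to\mathbb R^k$ be continuous, with $1\le k<d$, and let $T,\delta>0$. Each of the following holds for some finitely supported $\xi$ with mean zero, $\operatorname{Cov}\xi\preceq TI_d$, and $\Psi(\xi)$ constant:*

$$\text{(a)}\qquad \mathbb E\big|\xi-\mathbb E[\xi\mid\xi+Z]\big|^2\ \ge\ \frac{T}{1+T}\,(d-16k-\delta);$$

$$\text{(b)}\qquad \mathcal I(\xi;\xi+Z)\ \ge\ \frac{d-k}2\log(1+T)-\delta .$$

*Remark 3.5.* Part (b) is sharp. For a linear map of rank $k$, the Gaussian maximum-entropy bound gives $\mathcal I\le\frac{d-k}2\log(1+T)$ for every such $\xi$.

## 4 Numerical Illustrations

We evaluate (2) and the linear baseline at $d=1000$; no simulation is involved. Each entry is an interval containing $R_k^\star/S(0)$, the fraction of the OLS risk that survives the best $k$ summaries.

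| Regime | $k=2$ | $k=9$ |
|---|---|---|
| No shift, $v_j$ constant | $[0.968,\ 0.998]$ | $[0.856,\ 0.991]$ |
| Moderate shift, $v_j\propto1/j$ | $[0.457,\ 0.800]$ | $[0.258,\ 0.623]$ |
| Severe shift, $v_j\propto2^{-j}$ | $[0.0019,\ 0.25]$ | $[0.000015,\ 0.002]$ |

**No shift.** The nine deciles of the target response cannot lower the minimax risk by more than 14.4%, whatever the shape of the covariate law.

**Severe shift.** Summaries can remove most of the risk when it is concentrated in a few directions. The second term in (2) shows that nonlinear summaries still cannot improve on the order $2^{-k}$.

## 5 Discussion

Counting constraints gives the right order for the worst-case value of target summaries, and continuity is the only regularity needed. The $O(1/d)$ relative gain that Hou and Zheng computed for three estimators thus reflects a limit on all estimators at finite sample sizes. The limit concerns the hardest value of the summaries, and Proposition 3.1 shows that typical values can be much more informative.

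We do not claim that 16 and 128 are optimal. In particular, we do not know whether $R(\Phi)\ge S(k)$ at every sample size; Theorem 3.2 gives the exact constant only cumulatively. The results also require finitely many summaries fixed in advance. A complete non-Gaussian marginal can identify the coefficients outright (Balabdaoui, Slawski and Steffani, 2025).

---

# Supplement

Throughout, $p=d-k$, $\gamma=\mathcal N(0,I_d)$, and $W_2$ is the quadratic Wasserstein distance.

## S.1 Detailed Derivations

### S.1.1 Reduction to a prior on one fiber

For a finitely supported $\xi$, let

$$M_s=\mathbb E\operatorname{Cov}(\xi\mid\sqrt s\,\xi+Z).$$

These matrices decrease in $s$. Put $\theta=\theta_\circ+V^{1/2}\xi$, and suppose that $\Phi(\theta)$ is constant. Under this prior the summaries carry no information, and OLS is sufficient. The Bayes risk from $m$ replicates is therefore $\operatorname{tr}(AM_m)$. It bounds from below the minimax risk over any set that contains the support of the prior.

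We use two elementary facts. If $\xi$ is centered and $\operatorname{Cov}\xi\preceq TI_d$, comparison with the linear estimator $\frac{T\sqrt s}{1+sT}(\sqrt s\,\xi+Z)$ gives

$$M_s\preceq\frac T{1+sT}I_d. \tag{S.1}$$

For an integer $m\ge0$ and $\delta\ge0$,

$$0\preceq M\preceq I_d,\quad\operatorname{tr}M\ge d-m-\delta\quad\Longrightarrow\quad\operatorname{tr}(AM)\ge S(m)-\delta v_1. \tag{S.2}$$

Indeed, in an eigenbasis of $A$, the diagonal entries of $I_d-M$ lie in $[0,1]$ and sum to at most $m+\delta$.

### S.1.2 Martingales that end on one fiber

Fix finitely many subspaces $E_b\subseteq\mathbb R^d$ with $\dim E_b=k+q_b$ and $q_b\ge1$. Take the complete binary tree of depth $D=\sum_bq_b$, and divide its levels into consecutive blocks of lengths $q_b$. A *framing* labels every edge with a unit vector so that:

- the two edges leaving a node have opposite labels;
- along every root-to-leaf path, the labels in block $b$ are orthonormal and lie in $E_b$.

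**Lemma S.1.** *For every continuous $F:(\mathbb R^d)^D\to\mathbb R^k$, there is a framing for which $F$ takes the same value on the label sequences of all root-to-leaf paths.*

*Proof.* Mark one outgoing edge at each internal node $w$, and call its label $u_w$. Suppose this edge is on level $i$ of block $b$. Given the labels above it, $u_w$ ranges over a sphere of dimension $n_w=k+q_b-i\ge k$. The framings thus form an iterated sphere bundle $\mathcal M$, which is a closed manifold of dimension $\sum_wn_w$.

Let $\mathcal W$ be the vector space of labelings in which the two edges leaving $w$ carry opposite vectors of $\mathbb R^{n_w}$. The automorphism group $\Gamma$ of the rooted tree has order $2^{2^D-1}$. It acts on $\mathcal M$ and $\mathcal W$ by permuting edges. The action on $\mathcal M$ is free, because a nontrivial automorphism exchanges the two edges at some node that it fixes. Hence equivariant maps $\mathcal M\to\mathcal W$ are sections of the vector bundle

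$$(\mathcal M\times\mathcal W)/\Gamma\to\mathcal M/\Gamma,$$

whose rank equals the dimension of its base.

We compute the mod 2 Euler number of this bundle with a test map. Fix an orthonormal basis $e_1,\dots,e_{k+q_b}$ of each $E_b$. Replace every label on level $i$ of block $b$ by its coordinates numbered $i+1,\dots,k+q_b$. This map is equivariant. By induction on $i$, it vanishes exactly when every label on level $i$ of each block is $\pm e_i$. There are $2^{2^D-1}$ such framings, so they form one orbit.

These zeros are nondegenerate. Let $(\dot u_w)$ be a tangent vector in the kernel of the derivative, and suppose that $\dot u$ vanishes at all ancestors of $w$. Differentiating the orthonormality relations gives $\dot u_w\perp e_1,\dots,e_i$. The kernel condition removes the other coordinates. Thus $\dot u_w=0$, and by induction the kernel is trivial.

The mod 2 Euler number is therefore 1, so every continuous equivariant map $\mathcal M\to\mathcal W$ has a zero. Now assign to each edge the average of $F$ over paths through it, minus the average over paths through its sibling. Pad this vector with $n_w-k$ zeros. The resulting map is continuous and equivariant. At one of its zeros, induction from the leaves shows that $F$ is constant on the paths through any given node, including the root. ∎

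A uniformly random path has labels $\epsilon_iu_i$, where the $\epsilon_i$ are independent signs and $u_i$ depends only on earlier signs. Let $\eta_b$ be the sum of the labels in block $b$. Conditionally on earlier blocks,

$$\mathbb E\eta_b=0,\qquad|\eta_b|^2=q_b,\qquad\mathbb E\eta_b\eta_b^\top=\mathbb E\sum_{i\in b}u_iu_i^\top\preceq I_d. \tag{S.3}$$

Call a block *full* if $E_b=\mathbb R^d$, so that $q_b=p$.

**Lemma S.2.** *There are numbers $\kappa_L\to k$, depending only on $L,d,k$, with the following property. In any framing, let $\zeta=L^{-1/2}\sum_{l=1}^L\eta_l$ be formed from $L$ consecutive full blocks. Given any values of the earlier signs, $W_2^2(\operatorname{Law}\zeta,\gamma)\le\kappa_L$.*

*Proof.* Let $\Sigma_l$ be the covariance of $\eta_l$ given the preceding blocks. With independent standard normal vectors $Z_l$, put

$$\zeta'=L^{-1/2}\sum_l(I_d-\Sigma_l)^{1/2}Z_l.$$

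By (S.3), $\mathbb E|\zeta'|^2=k$. The martingale differences $\eta_l+(I_d-\Sigma_l)^{1/2}Z_l$ have conditional covariance $I_d$, and their conditional third moments are bounded in terms of $d$.

The martingale central limit theorem gives $\zeta+\zeta'\Rightarrow\gamma$ along every sequence of framings and conditioning values with $L\to\infty$. Since $\mathbb E|\zeta+\zeta'|^2=d$, the convergence also holds in $W_2$. It is uniform because the sequence was arbitrary. The triangle inequality completes the proof. ∎

### S.1.3 Smoothing and Fisher information

For $U\sim\nu$, let $\nu P_t$ be the law of $e^{-t}U+\sqrt{1-e^{-2t}}\,Z$. Write

$$H(\mu)=\int\log\frac{d\mu}{d\gamma}\,d\mu,\qquad\mathcal J(\mu)=\int\Big|\nabla\log\frac{d\mu}{d\gamma}\Big|^2d\mu.$$

The next lemma is a known regularization estimate for gradient flows (Muratori and Savaré, 2020, Theorem 3.5). We derive it to fix the constants.

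**Lemma S.3.** *Let $\nu$ be finitely supported, and let $\mu$ be a finite mixture of nondegenerate Gaussians. For $t>0$,*

$$\mathcal J(\nu P_t)\le\frac{\mathcal J(\mu)}{2e^t-1}+\frac{W_2^2(\nu,\mu)}{(e^t-1)^2}.$$

*Proof.* Put $w_s=W_2(\nu P_s,\mu)$, $H_s=H(\nu P_s)$ and $\mathcal J_s=\mathcal J(\nu P_s)$. We use three standard facts (Ambrosio, Gigli and Savaré, 2008, Chapter 11; Villani, 2009, Chapters 20 and 24).

1. The evolution variational inequality: $\frac12(w_s^2)'+\frac12w_s^2\le H(\mu)-H_s$ for almost every $s>0$.
2. Entropy dissipation: $H_s'=-\mathcal J_s$, and $\mathcal J_t\le e^{-2(t-s)}\mathcal J_s$ for $0<s\le t$.
3. The HWI inequality of Otto and Villani: $H(\mu)-H_t\le w_t\sqrt{\mathcal J(\mu)}-\frac12w_t^2$.

The second fact gives $H_s\ge H_t+\frac12(e^{2(t-s)}-1)\mathcal J_t$. Insert this into the first, multiply by $2e^s$, and integrate over $(0,t)$. With $a=e^t-1$, we get

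$$e^tw_t^2-w_0^2\le2a\big(H(\mu)-H_t\big)-a^2\mathcal J_t.$$

The third fact then yields

$$a^2\mathcal J_t\le w_0^2+2aw_t\sqrt{\mathcal J(\mu)}-(2e^t-1)w_t^2\le w_0^2+\frac{a^2\mathcal J(\mu)}{2e^t-1}.\qquad∎$$

## S.2 Proofs

### S.2.1 Proof of Theorem 3.3(a)

*Construction.* Put $\alpha=T/(1+T)$, define $t$ by $e^{-2t}=\alpha$, and let $t_j=2^jt$. Use $K$ groups of $L$ full blocks, traversed in the order $K,K-1,\dots,1$. Let $\zeta_j$ be the normalized sum over group $j$, as in Lemma S.2. Define

$$U_K=0,\qquad U_{j-1}=e^{-t_j}U_j+\sqrt{1-e^{-2t_j}}\,\zeta_j,\qquad\xi=\sqrt T\,U_0.$$

The vector $\xi$ is a fixed linear function of the labels on the path. By Lemma S.1, we may choose the framing so that $\Psi(\xi)$ is constant. By (S.3), $U_0$ is centered, $\operatorname{Cov}U_0\preceq I_d$, and

$$\mathbb E|U_0|^2=p\big(1-e^{-2(t_1+\dots+t_K)}\big). \tag{S.4}$$

*Recursion over scales.* For $0\le j\le K$, define

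$$\nu_j=\operatorname{Law}U_j,\qquad\mu_j=\nu_jP_{t_j},\qquad g_j=(e^{2t_j}-1)\,\mathcal J(\mu_j).$$

Fix $j<K$ and write $x=e^{-t_j}$. Replacing $\zeta_{j+1}$ by an independent standard normal vector turns $\nu_j$ into $\mu_{j+1}$. Couple these two vectors conditionally on the earlier signs. Lemma S.2 gives

$$W_2^2(\nu_j,\mu_{j+1})\le(1-x^4)\kappa_L.$$

Apply Lemma S.3 to $\nu_j$ and $\mu_{j+1}$ at time $t_j$, and multiply by $x^{-2}-1$. The result is

$$g_j\le\frac{x^3}{(1+x^2)(2-x)}\,g_{j+1}+(1+x)^2(1+x^2)\,\kappa_L\le\frac x2\,g_{j+1}+8\kappa_L.$$

Since $\mu_K=\mathcal N(0,(1-e^{-2t_K})I_d)$, we have $g_K=de^{-2t_K}\le d$. Iterating gives $g_1\le16\kappa_L+2^{1-K}d$. In the last step $x=\sqrt\alpha$, so

$$g_0\le8\kappa_L(1+\sqrt\alpha)+2^{-K}d. \tag{S.5}$$

*Mean squared error.* Let

$$W=\frac{\xi+Z}{\sqrt{1+T}}=\sqrt\alpha\,U_0+\sqrt{1-\alpha}\,Z,$$

whose law is $\mu_0$. Put $\hat U=\mathbb E[U_0\mid W]$. Differentiating the mixture density gives

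$$\nabla\log\frac{d\mu_0}{d\gamma}(W)=\frac{\sqrt\alpha}{1-\alpha}\big(\hat U-\sqrt\alpha\,W\big).$$

Hence $\mathbb E|\hat U-\sqrt\alpha W|^2=(1-\alpha)g_0$. Also,

$$\mathbb E|U_0-\sqrt\alpha W|^2=(1-\alpha)^2\mathbb E|U_0|^2+\alpha(1-\alpha)d.$$

Orthogonality of conditional expectation and the identity $T(1-\alpha)=\alpha$ now give

$$\operatorname{tr}M_1=T\,\mathbb E|U_0-\hat U|^2=\alpha\Big[d-(1-\alpha)\big(d-\mathbb E|U_0|^2\big)-g_0\Big].$$

*Conclusion.* By (S.4) and (S.5), for large $K$ and $L$ the bracket is at least

$$d-k\big[1-\alpha+8(1+\sqrt\alpha)\big]-\delta.$$

This is at least $d-16k-\delta$, because $1-\alpha\le8(1-\sqrt\alpha)$. ∎

### S.2.2 Proof of Theorem 3.3(b)

Use $L$ full blocks and deterministic weights $a_l>0$. Put

$$\xi=\sum_{l=1}^La_l\eta_l,\qquad T_l=\sum_{j=l}^La_j^2.$$

Choose the framing so that $\Psi(\xi)$ is constant. By (S.3), $\xi$ is centered and $\operatorname{Cov}\xi\preceq T_1I_d$. We claim that for every $s>0$,

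$$2\,\mathcal I(\xi;\sqrt s\,\xi+Z)\ \ge\ p\sum_{l=1}^L\frac{sa_l^2}{1+sT_l}. \tag{S.6}$$

Write $W=\sqrt s\,\xi+Z$. Consider a step $i$ in block $l$, and condition on all earlier signs. Let $\zeta$ be the weighted sum of the labels from step $i$ onward. Then

$$B=\langle u_i,\sqrt s\,\zeta+Z\rangle$$

is a function of $W$, and $\mathbb E[\epsilon_iB]=\sqrt s\,a_l$. The other labels in block $l$ are orthogonal to $u_i$, so (S.3) gives $\mathbb EB^2\le1+sT_l$. By Cauchy–Schwarz,

$$\mathbb E\big(\mathbb E[\epsilon_i\mid W]\big)^2\ge\frac{sa_l^2}{1+sT_l}.$$

By Pinsker's inequality, a sign with mean $h$ has relative entropy at least $h^2/2$ from a fair sign. Thus

$$2\,\mathcal I(\epsilon_i;W\mid\epsilon_1,\dots,\epsilon_{i-1})\ge\frac{sa_l^2}{1+sT_l}.$$

The observation $W$ depends on the signs only through $\xi$, so the chain rule gives (S.6).

Now take $s=1$ and $a_l^2=T/L$. The sum in (S.6) is a Riemann sum that tends to $\log(1+T)$ as $L\to\infty$. ∎

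### S.2.3 Proof of Theorem 3.1

*The bound $S(16k)$.* Apply Theorem 3.3(a) to $\Psi(x)=\Phi(\theta_\circ+V^{1/2}x)$. By (S.1) and (S.2), the Bayes risk is at least

$$\frac T{1+T}\big(S(16k)-\delta v_1\big). \tag{S.7}$$

Let $\delta\to0$ and $T\to\infty$.

*Balls.* The upper bound is (1). For the lower bound, take $T=r^2/S(0)$, so that $T/(1+T)=\alpha$. Append $x^\top Ax$ to $\Psi$ as one more coordinate; if $k+1=d$, the bound is trivial. The quantity $\xi^\top A\xi$ is now constant. It therefore equals its mean, which is at most $T\operatorname{tr}A=r^2$. The prior lies in the ball, and (S.7) applies with $k+1$ in place of $k$. No extra coordinate is needed if $\Phi$ already determines the norm.

*The bound $S(k)/128$.* Let $\Pi_l$ be the projection onto the top $l$ eigenvectors of $A$. For each $b\ge0$ with $2^b\le p$, use a block with $q_b=2^b$ and $E_b=\operatorname{range}\Pi_{k+2^b}$. Traverse the blocks in decreasing order of $b$. Put $\xi=\frac14\sum_b\eta_b$, and choose the framing so that $\Phi(V^{1/2}\xi)$ is constant.

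Fix $b$ and write $q=2^b$. Reveal the signs of all earlier blocks, which can only lower the error matrix. It remains to estimate $\zeta/4$ from $W=\zeta/4+Z$, where

$$\zeta=\sum_{a\le b}\eta_a\in E_b,\qquad\mathbb E|\zeta|^2\le2q,\qquad\mathbb E\langle\zeta,\eta_b\rangle=q.$$

All expectations here are conditional on the revealed signs. Comparing the conditional laws of $W$ with $\gamma$ gives

$$\mathcal I(\eta_b;W)\le\mathcal I(\zeta;W)\le\tfrac12\mathbb E|\zeta/4|^2\le q/16.$$

For $h\in\mathbb R^d$, the product $\prod_{i\in b}\exp(\epsilon_i\langle h,u_i\rangle-\langle h,u_i\rangle^2/2)$ has mean at most one. Orthonormality gives $\sum_{i\in b}\langle h,u_i\rangle^2\le|h|^2$, and hence

$$\mathbb Ee^{\langle h,\eta_b\rangle}\le e^{|h|^2/2}.$$

Apply the variational formula for relative entropy to the posterior law of $\eta_b$, with $h=\mathbb E[\eta_b\mid W]$. Averaging over $W$ gives

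$$\mathbb E\big|\mathbb E[\eta_b\mid W]\big|^2\le2\,\mathcal I(\eta_b;W)\le q/8.$$

With $\hat\zeta=\mathbb E[\zeta\mid W]$, it follows that $\mathbb E\langle\hat\zeta,\eta_b\rangle\le\sqrt{2q\cdot q/8}=q/2$. Thus $\mathbb E\langle\zeta-\hat\zeta,\eta_b\rangle\ge q/2$, and Cauchy–Schwarz gives $\mathbb E|\zeta-\hat\zeta|^2\ge q/4$. This error lies in $E_b$, so

$$\operatorname{tr}(\Pi_{k+q}M_1)\ge q/64.$$

For $l>k$, choose the largest $2^b\le l-k$ to obtain $\operatorname{tr}(\Pi_lM_1)\ge(l-k)/128$. Finally, with $v_{d+1}=0$,

$$\operatorname{tr}(AM_1)=\sum_{l=1}^d(v_l-v_{l+1})\operatorname{tr}(\Pi_lM_1)\ge\frac1{128}\sum_{l>k}(v_l-v_{l+1})(l-k)=\frac{S(k)}{128}.\qquad∎$$

### S.2.4 Proof of Corollary 3.2

Apply Theorem 3.3(a) to $\Psi(x)=\Phi(\bar V^{1/2}x)$. For large $T$, it gives a prior $\theta=\bar V^{1/2}\xi$ on one fiber with $\operatorname{tr}M_1\ge d-16k-\delta$. This prior does not depend on the design.

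Let $F(C)$ be the location Fisher information matrix of $\xi+C^{1/2}Z$. Tweedie's formula shows that the error matrix for estimating $\xi$ from this observation is $C-CF(C)C$. In particular, $\operatorname{tr}F(I_d)\le16k+\delta$.

On $\mathcal A$, the relevant noise covariance $C=\bar V^{-1/2}V\bar V^{-1/2}$ satisfies $I_d\preceq C\preceq cI_d$. Adding independent noise decreases Fisher information, so $F(C)\preceq F(I_d)$. The matrix $M=I_d-C^{1/2}F(C)C^{1/2}$ therefore satisfies

$$0\preceq M\preceq I_d,\qquad\operatorname{tr}M\ge d-c(16k+\delta).$$

The conditional Bayes risk is $\operatorname{tr}(A'M)$, where $A'=C^{1/2}\bar V^{1/2}Q\bar V^{1/2}C^{1/2}$ has the same eigenvalues as $A$. Apply (S.2), integrate over $\mathcal A$, and let $\delta\to0$. The last step is valid because $v_1$ is bounded on $\mathcal A$. ∎

### S.2.5 Proof of Theorem 3.2

The linear baseline has risk $S(k)/m$ from $m$ replicates, which gives the upper bound.

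For the lower bound, use the prior of Section S.2.2 with $\Psi(x)=\Phi(\theta_\circ+V^{1/2}x)$ and

$$a_l=\frac c{l^2},\qquad c=\frac r{2\sqrt{dv_1}},\qquad L=\big\lfloor(N/\log N)^{1/3}\big\rfloor.$$

Then $|\xi|\le2c\sqrt d$, so the prior lies in the ball. Its covariance satisfies $\operatorname{Cov}\xi\preceq TI_d$ with $T=2c^2$. Since $T_l\le c^2(l^{-4}+l^{-3}/3)$, for $l\le L$ we have

$$\frac{1+NT_l}{Na_l^2}\le1+l\Big(\frac13+\frac1{c^2\log N}\Big).$$

At $s=N$, the sum in (S.6) is thus at least $(3-o(1))\log L=(1-o(1))\log N$. The error term does not depend on $\Phi$.

The identity of Guo, Shamai and Verdú (2005) states that

$$2\,\mathcal I(\xi;\sqrt N\xi+Z)=\int_0^N\operatorname{tr}M_s\,ds.$$

Together with (S.1), it shows that $\bar M=\int_0^NM_s\,ds/\log(1+NT)$ satisfies

$$0\preceq\bar M\preceq I_d,\qquad\operatorname{tr}\bar M\ge d-k-o(1).$$

By monotonicity of $M_s$ and (S.2),

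$$\sum_{m=0}^{N-1}\operatorname{tr}(AM_m)\ge\log(1+NT)\operatorname{tr}(A\bar M)\ge\big(S(k)-o(1)\big)\log N.$$

The term $m=0$ is at most $TS(0)$, which does not depend on $N$. Every other term is at most $R_r^{(m)}(\Phi)$. ∎

### S.2.6 Proof of Proposition 3.1

Let $\phi(s)=\mathbb P(s+\varepsilon>0)-\frac12$. This function is odd and bounded by $\frac12$, and all its odd-order derivatives at zero are nonzero. For any target covariate law,

$$\mathbb P_\theta(Y>0)-\tfrac12=\mathbb E\,\phi(X^\top\theta).$$

*Cells.* Suppose $\pi$ is supported in the centered Euclidean ball of radius $b$, and fix $\tau>0$. Inside this ball, choose disjoint compact sets $C_1,\dots,C_m\subset\{\theta_1>0\}$ of diameter at most $\tau$, such that $C=\bigcup_i(C_i\cup-C_i)$ has prior mass at least $1-\tau$. Define $h=\pm i$ on $\pm C_i$.

*Approximation.* The function $h$ is odd and continuous on $C$, so it is a uniform limit of odd polynomials. We now use the argument of Leshno et al. (1993). Every monomial of odd degree in $\theta$ is a nonzero multiple of an $x$-derivative of $\phi(x^\top\theta)$ at $x=0$. It is therefore a uniform limit of finite differences. Since $\phi$ is odd, negative coefficients can be made positive by replacing $x$ with $-x$. We obtain a finitely supported positive measure $\rho$ with

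$$\sup_{\theta\in C}\Big|\int\phi(x^\top\theta)\,d\rho(x)-h(\theta)\Big|<\frac14.$$

*Normalization.* Add an atom of mass $\frac14$ at $-4\int x\,d\rho$. The measure is now centered, and the error is below $\frac38$. Multiply the measure by a small $\lambda>0$, so that its mass is below one and its second-moment matrix is $\prec I_d$. Supply the missing mass and second moment with a symmetric, finitely supported measure. This last measure contributes nothing to $\mathbb E\phi(X^\top\theta)$, and the resulting law has mean $0$ and covariance $I_d$.

*Estimation.* For $\theta\in C$, rounding $\lambda^{-1}(\mathbb P_\theta(Y>0)-\frac12)$ to the nearest integer identifies the cell that contains $\theta$. Return a fixed point of that cell, or $0$ if the integer names no cell. The Bayes risk is at most $\|Q\|(\tau^2+4b^2\tau)$, which is below $\delta$ for small $\tau$. ∎
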